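# THE NUMBER OF MUTUAL FUNDS NEEDED UNDER SHORT-SELLING PROHIBITION WITH GENERAL MARKET COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

Agents in a complete Brownian market share one power utility function, with relative risk aversion below one. They differ only in the bounded weights they give to consumption at different dates. The interest rate and the relative risk process obey a fixed bound, and the number of stocks is arbitrary. We ask how many continuously traded mutual funds must be offered if no agent is to lose more than a fraction $\varepsilon$ of wealth. In the worst market, the answer is $\exp(\Theta(\varepsilon^{-1/3}))$ when short-selling is prohibited and $\Theta(\varepsilon^{-1/3})$ when it is allowed. If the prohibition is replaced by market incompleteness, the number remains polynomial. In markets with $k$ factors, the prohibition raises it from at most $k+1$ to $\Theta(\varepsilon^{-k/2})$. The lower bounds hold with constant volatilities and constant excess returns.

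*Key words and phrases.* Mutual fund theorem, short-selling, portfolio and consumption processes, duality, metric entropy.

## 1. Introduction

This paper concerns a population of agents who consume and invest over $[0,T]$ in a bond and $d$ stocks, and who may not sell the stocks short. Xu and Shreve (1992a) solved the problem of one such agent by duality, with market coefficients that are bounded random processes. For constant coefficients, Xu and Shreve (1992b) obtained more: one mutual fund can replace the $d$ stocks for every agent. We determine how much of this improvement is possible for general coefficients.

Our agents are very much alike. Each maximizes

$$E\left[\int_0^T f(t)^{1-p}\,\frac{C(t)^p}{p}\,dt+\frac{X(T)^p}{p}\right],\tag{1.1}$$

where $C$ is consumption and $X$ is wealth. The exponent $p\in(0,1)$ is common to all, and only the *profile* $f:[0,T]\to[0,1]$ varies.

Fix a bound for the interest rate and the relative risk process. Let $m(\varepsilon)$ be the least number of funds with which, in every market obeying this bound, each agent's loss can be held to a fraction $\varepsilon$ of initial wealth. The funds may depend on the market and are managed dynamically. The bond is not counted. We prove the following as $\varepsilon\downarrow0$.

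1. If short-selling is prohibited, then $\log m(\varepsilon)$ is of exact order $\varepsilon^{-1/3}$.
2. If short-selling is allowed, then $m(\varepsilon)$ itself is of exact order $\varepsilon^{-1/3}$.
3. If portfolios are instead confined to a linear subspace, so that the market is incomplete, then $m(\varepsilon)=O(\varepsilon^{-1/s})$ for every $s\in(0,2)$.
4. If the coefficients are driven by a fixed number $k$ of Brownian motions, then $m(\varepsilon)$ is of exact order $\varepsilon^{-k/2}$ under the prohibition. In the other two settings, $k+1$ funds give zero loss.

Duality theory handles short-selling prohibition and incompleteness in the same way [He and Pearson (1991), Cvitanić and Karatzas (1992)]. Statements 1 and 3 show that they are exponentially far apart as regards fund separation. The upper bound in statement 1 holds for every convex cone constraint, so the prohibition is as bad as any constraint of that kind.

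Exact separation has a long history. Cass and Stiglitz (1970) identified the preferences for which it holds in all one-period markets. In continuous time, Merton (1971) found one risky fund for constant coefficients, and Merton (1973) added one hedging fund for each factor. Khanna and Kulldorff (1999) extended the theorem for deterministic coefficients to more general preferences and to restricted trading. Schachermayer, Sîrbu and Taflin (2009) related the existence of a single fund to the replication of options on the numéraire portfolio. That nonnegativity constraints call for additional "corner" portfolios in the static mean–variance problem goes back to Markowitz (1956).

The closest quantitative work known to us is Balter and Schweizer (2021). They bound the welfare loss from a finite menu of risk levels in a lognormal model. There a single fund is exactly optimal once agents may scale their positions, as ours may. We know of no earlier estimate of the effect of a short-selling prohibition on the number of funds when coefficients are random.

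The lower bounds rest on the following mechanism. Agents with different profiles want different hedges against the interest rate. With short sales, all these hedges are combinations of a few portfolios. Without them, each agent must buy the stocks that already point in the desired direction, because a mixture of other stocks carries too much of a common unrewarded risk. Agents with well separated hedges then hold nearly disjoint sets of stocks.

The geometry is related to the approximation of convex bodies by polytopes [Dudley (1974)], and to the difficulty of approximating positive parts of linear functions from one linear space [Yehudai and Shamir (2019)]. For the upper bounds, we linearize around a reference agent, using that agent's dual control process.

Section 2 formulates the problem, and Section 3 gives an identity for the loss of a strategy. The lower bounds are in Section 4. Section 5 proves the upper bounds for cone constraints. Section 6 treats linear constraints and collects the results.

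## 2. Formulation of the fund problem

Fix $T>0$, $\Lambda>0$ and $p\in(0,1)$, and put $\gamma\triangleq1-p$. The symbols $\kappa,\kappa'$ denote positive constants depending only on $(p,T,\Lambda)$. We write $A\lesssim B$ for $A\le\kappa B$, and $A\asymp B$ if also $B\lesssim A$. A subscript indicates any further dependence.

### 2.1. Assets

We use the model of Xu and Shreve (1992a). A *market* consists of a $d$-dimensional Brownian motion $w$, with augmented filtration $\{\mathcal F(t)\}$, and three bounded progressively measurable processes: the interest rate $r$, the vector $b$ of mean rates of return, and the $d\times d$ volatility matrix $\sigma$. The matrix $\sigma\sigma^T$ is uniformly positive definite. With $\theta\triangleq\sigma^{-1}(b-r\mathbf 1)$, we require

$$|r(t)|\le\Lambda,\qquad|\theta(t)|\le\Lambda.\tag{2.1}$$

Here $|\cdot|$ is the Euclidean norm, and $d$ is arbitrary. A *$k$-factor market* is one in which $r,b,\sigma$ are progressively measurable for the augmented filtration of $(w_1,\dots,w_k)$.

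### 2.2. Portfolio and consumption processes

A consumption rate $C\ge0$ and a vector $\pi$ of amounts held in the stocks are progressively measurable, with $\int_0^T(C+|\pi|^2)\,dt<\infty$ a.s. By homogeneity we take initial wealth 1, so

$$dX=(rX-C)\,dt+(\sigma^T\pi)\cdot(\theta\,dt+dw),\qquad X(0)=1.\tag{2.2}$$

Given a closed convex cone $\Gamma\subset\mathbb R^d$, the pair $(C,\pi)$ is *admissible* if $X\ge0$ and $\pi\in\Gamma$, $dt\times dP$-a.e. Short-selling prohibition is the case $\Gamma=\mathbb R^d_+$.

For a Borel profile $f:[0,T]\to[0,1]$, let $J_f(C,\pi)$ denote (1.1). Let $V_f$ be its supremum over admissible pairs.

### 2.3. Funds

**DEFINITION 2.1.** A *menu of $m$ funds* is a family $\varphi=(\varphi_1,\dots,\varphi_m)$ of progressively measurable $\mathbb R^d$-valued processes. An admissible pair *uses* $\varphi$ if

$$\pi(t)\in\operatorname{span}\{\varphi_1(t),\dots,\varphi_m(t)\},\qquad dt\times dP\text{-a.e.}$$

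Let $V_f^\varphi$ be the supremum of $J_f$ over these pairs. The *loss* of the menu is

$$\ell(\varphi)\triangleq\sup_f\left[1-(V_f^\varphi/V_f)^{1/p}\right].\tag{2.3}$$

The bracket in (2.3) is the fraction of wealth that agent $f$ would give up to trade the stocks directly. Only the spans matter, so funds can always be normalized to be bounded.

The definition lets funds hold short positions and lets agents sell funds short. Only net stock holdings are constrained. The lower bounds hold despite this freedom. In our upper bounds under the prohibition, the funds are long only, and each agent holds a nonnegative amount of one fund at a time.

**DEFINITION 2.2.** For $\Gamma=\mathbb R^d_+$, let $L_+(m)$ be the supremum over markets of the infimum of $\ell(\varphi)$ over menus of $m$ funds. Let $L_+(m;k)$ be the same supremum over $k$-factor markets. Define $L_0(m)$ as $L_+(m)$, but with $\Gamma=\mathbb R^d$. Define $L_{\rm lin}(m)$ by taking the supremum over all markets and all linear subspaces $\Gamma$.

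**REMARK 2.3.** For strictly positive $f$, the utilities in (1.1) satisfy the hypotheses of Corollary 5.6 of Xu and Shreve (1992a). Admitting profiles with zeros does not change (2.3). Indeed, replacing $f$ by $\max(f,\delta)$ changes $J_f$ by at most $\delta^\gamma V_1$, uniformly over admissible pairs, and $V_1<\infty$ by Lemma 3.3.

## 3. The loss of a strategy

This section expresses the suboptimality of a strategy as an integral of instantaneous losses. The backward equation we use is the standard one for constrained power utility [Hu, Imkeller and Müller (2005), Cheridito and Hu (2011)]. We include proofs because the constants must not depend on $d$.

### 3.1. The BMO norm

For a progressively measurable process $y$, set

$$\|y\|_*^2\triangleq\sup_\tau\left\|E\left[\int_\tau^T|y|^2dt\,\Big|\,\mathcal F(\tau)\right]\right\|_\infty,$$

where $\tau$ ranges over stopping times. We need two known facts.

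**(B1)** For every positive integer $j$, $E(\int_0^T|y|^2dt)^j\le j!\,\|y\|_*^{2j}$.

**(B2)** If $\|y\|_*<\infty$, the stochastic exponential of $\int y\cdot dw$ is the density process of a probability $Q\sim P$. The norms $\|\cdot\|_*$ computed under $P$ and under $Q$ are equivalent, with constants depending only on a bound for $\|y\|_*$.

See Kazamaki (1994), Chapters 2 and 3, and, for the uniformity in (B2), Hu and Tang (2016), Lemma A.4.

### 3.2. The backward equation

Let $\Pi=\Pi(t)$ be the projection onto the cone $K(t)\triangleq\sigma^T(t)\Gamma$. The function $\frac12|\Pi\xi|^2$ is convex and has the 1-Lipschitz gradient $\Pi\xi$. Hence

$$0\le\tfrac12|\Pi\xi|^2-\tfrac12|\Pi\xi'|^2-\Pi\xi'\cdot(\xi-\xi')\le\tfrac12|\xi-\xi'|^2.\tag{3.1}$$

Define

$$g(z)\triangleq\frac p\gamma\left[r+\frac{|\Pi(\theta+\gamma z)|^2}{2\gamma}-\frac\gamma2|z|^2\right],\tag{3.2}$$

and consider

$$-dF=\bigl(f+Fg(z)\bigr)\,dt-Fz\cdot dw,\qquad F(T)=1.\tag{3.3}$$

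**LEMMA 3.1.** *For every profile, (3.3) has a solution with $F\asymp1$ and $\|z\|_*\lesssim1$. In a $k$-factor market, it can be chosen with $z_j=0$ for $j>k$.*

**PROOF.** The backward equation for $\log F$ has terminal value 0 and generator $f/F+g(z)+\frac12|z|^2$. By (2.1),

$$-\kappa+\tfrac\gamma2|z|^2\le g(z)+\tfrac12|z|^2\le\kappa(1+|z|^2).$$

Replace $1/F$ in the generator by $\min(1/F,e^{\kappa T})$. The generator is then continuous and bounded in absolute value by $\kappa'(1+|z|^2)$. Such an equation has a solution with $\log F$ bounded and $E\int_0^T|z|^2dt<\infty$ [Kobylanski (2000), Theorem 2.3]. Conditional expectations give

$$\log F(\tau)\ge-\kappa T+\frac\gamma2E\left[\int_\tau^T|z|^2dt\,\Big|\,\mathcal F(\tau)\right],$$

so the truncation is inactive. By Itô's rule, $\exp\{2\kappa'(\log F(t)+\kappa't)\}$ is a submartingale. Thus $\log F\le\kappa'T$, and the last display bounds $\|z\|_*$.

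In a $k$-factor market, solve the equation in the filtration of $(w_1,\dots,w_k)$. $\square$

### 3.3. The loss identity

Put $\xi\triangleq\theta+\gamma z$. For an admissible pair, let $N\triangleq F^\gamma X^p$. While $X>0$, define $v\triangleq\sigma^T\pi/X$, $q\triangleq C/X$ and

$$h\triangleq\frac{|\Pi\xi|^2}{2\gamma}-v\cdot\xi+\frac\gamma2|v|^2=\frac\gamma2\left|v-\frac{\Pi\xi}\gamma\right|^2+v\cdot(\Pi\xi-\xi),\tag{3.4}$$

$$\tilde h\triangleq q+\frac\gamma p\,\frac fF-\frac1p\left(\frac fF\right)^\gamma q^p.$$

The last term in (3.4) is nonnegative because $v\in K$. By the arithmetic–geometric mean inequality, $\tilde h\ge0$, with equality when $q=f/F$.

**LEMMA 3.2.** *Let $(F,z)$ solve (3.3) with $F\asymp1$. For every admissible pair,*

$$\frac{F(0)^\gamma}p-J_f(C,\pi)=E\int_0^T1_{\{X>0\}}N(h+\tilde h)\,dt.\tag{3.5}$$

*This remains true if $\Pi$ in (3.2)–(3.4) is the projection onto any constant closed convex cone containing every $K(t)$.*

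**PROOF.** Let

$$Z(t)=\exp\left\{-\int_0^t\left(r+\tfrac12|\theta|^2\right)ds-\int_0^t\theta\cdot dw\right\}.$$

Then $ZX+\int ZC\,dt$ is a local martingale, and $ZX$ is a nonnegative supermartingale. Thus $X$ and $C$ vanish after $X$ reaches zero, and $P(\sup ZX\ge x)\le1/x$. By (2.1), every moment of $\sup 1/Z$ is bounded independently of the market. Hölder's inequality gives

$$E\sup_tX(t)^s\lesssim_s1,\qquad0<s<1.\tag{3.6}$$

While $X>0$, Itô's rule yields

$$dN+f^\gamma C^p\,dt=N\left[-p(h+\tilde h)\,dt+(\gamma z+pv)\cdot dw\right].\tag{3.7}$$

Localize and take expectations. Then pass to the limit, using (3.6) for $N$ and monotone convergence for the two time integrals. This gives (3.5). The argument used only that $v$ belongs to the cone, which proves the last assertion. $\square$

**LEMMA 3.3.** *With $(F,z)$ from Lemma 3.1, we have $V_f=F(0)^\gamma/p\asymp1$, and consequently*

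$$\ell(\varphi)\asymp\sup_f\,(V_f-V_f^\varphi).\tag{3.8}$$

*If $\xi'$ is progressively measurable and $(\sigma^T)^{-1}\Pi\xi'$ lies in the span of $\varphi$, $dt\times dP$-a.e., then*

$$V_f-V_f^\varphi\lesssim\|\xi-\xi'\|_*^2.\tag{3.9}$$

**PROOF.** Suppose $\|\xi-\xi'\|_*<\infty$. The choices $q=f/F$ and $v=\Pi\xi'/\gamma$ define an admissible pair with positive wealth. For this pair $\tilde h=0$, and (3.1) gives $h\le|\xi-\xi'|^2/(2\gamma)$.

Taking $\xi'=\xi$ in (3.5) identifies $V_f$. In general, the right side of (3.5) is at most $E[\sup N\int_0^Th\,dt]$. Choose an integer $j>1$ with $pj/(j-1)<1$, and apply Hölder's inequality, (3.6) and (B1). $\square$

## 4. Lower bounds

We construct $k$-factor markets in which $\sigma$ and $b-r\mathbf1$ are constant. The cases $\Gamma=\mathbb R^d_+$ and $\Gamma=\mathbb R^d$ are treated together.

There are three parameters besides $k$, chosen in the following order. The number $\vartheta\in(0,\Lambda]$ is fixed in Lemma 4.4 and depends only on $(p,T,\Lambda)$. The number $\eta>0$ is fixed in Lemma 4.2 and always satisfies

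$$\eta T\le1,\qquad4\pi\gamma\eta\le p\Lambda,\qquad\eta T^2\le16\vartheta.\tag{4.1}$$

The integer $n$ is taken large at the end.

### 4.1. The market

Let $t_0=T/2$, and divide $[t_0,T]$ into $k$ intervals of length $l=T/(2k)$. Let $s_j(t)$ equal $\sin(2\pi(t-t_0)/l)$ on the $j$th interval and zero elsewhere. Define

$$Y_j\triangleq\tanh w_j(t_0),\qquad G(t)\triangleq1+\eta l\sum_{j=1}^kY_js_j(t),\qquad r\triangleq\frac\gamma p\,\frac{G'}G.$$

By (4.1), $G\ge\frac12$ and $|r|\le\Lambda$. Also $r=0$ before $t_0$, and $G(t_0)=G(T)=1$.

Choose a finite $(1/n)$-net of the unit sphere of $\mathbb R^{k+1}$ which contains $\pm e_1,\dots,\pm e_{k+1}$. To each point of the net attach $n$ stocks. Let $d$ be the total number of stocks, and let $a_i$ be the point belonging to stock $i$.

Let $A$ be the $d\times(k+2)$ matrix with rows $(a_i,1)$. Let the columns of $O$ be an orthonormal basis of the orthogonal complement of the range of $A$. Set

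$$\sigma\triangleq[A\ \ O],\qquad\theta\triangleq\vartheta e_{k+1},\qquad b\triangleq r\mathbf1+\sigma\theta.$$

The entries of $\sigma$ are bounded by 1. Since $A^TA\ge I$, we have $\sigma\sigma^T\ge I$.

We identify $\mathbb R^k$ and $\mathbb R^{k+1}$ with coordinate subspaces of $\mathbb R^d$. If $\nu=\pi/X$, then

$$v=\sigma^T\nu=(v',M,v''),\qquad v'=\sum_i\nu_ia_i,\quad M=\sum_i\nu_i,\quad v''=O^T\nu.$$

Under the prohibition, $v$ belongs to the cone $\{|v'|\le M\}$. In that case, throughout this section, $\Pi$ denotes projection onto this larger cone, as Lemma 3.2 permits.

For nonzero $\xi\in\mathbb R^{k+1}$, we then have $\Pi\xi=(\xi/2,|\xi|/2,0)$. Formula (3.4) becomes

$$h=\frac\gamma2\left|v'-\frac\xi{2\gamma}\right|^2+\frac\gamma2\left(M-\frac{|\xi|}{2\gamma}\right)^2+\frac\gamma2|v''|^2+\frac{|\xi|}4\sum_i\nu_i\left|a_i-\frac\xi{|\xi|}\right|^2.\tag{4.2}$$

When $\Gamma=\mathbb R^d$, $\Pi$ is the identity and $h=|\gamma v-\xi|^2/(2\gamma)$.

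### 4.2. The agents

Put $\chi=\frac12$ under the prohibition and $\chi=1$ without it. Let

$$\rho\triangleq\frac{p\chi\vartheta^2}{2\gamma^2},\qquad\alpha\triangleq1-p(1-\chi),\qquad\mu\triangleq\frac{\eta l^2}4.$$

For $z\in\mathbb R^k$, formula (3.2) reduces to

$$g(z)=G'/G+\rho-\tfrac12(1-\alpha)|z|^2.\tag{4.3}$$

To each $u\in[-1,1]^k$ assign the profile

$$f_u(t)\triangleq\tfrac12e^{-\rho(t-t_0)}\Bigl(1+\sum_ju_js_j(t)\Bigr)1_{\{t\ge t_0\}}.$$

These agents save until $t_0$ and then spend on different schedules. Define

$$H_u\triangleq e^{\rho T/2}+\frac T4+\mu\sum_ju_jY_j.$$

Since $k\mu\le\eta T^2/16$, we have $1\le H_u\lesssim1$. Write $E_t$ for expectation conditional on $\mathcal F(t)$.

**LEMMA 4.1.** *For $f=f_u$, equation (3.3) has a solution $(F_u,z^u)$ with $F_u\asymp1$ and $F_u(0)\ge1$. The process $z^u$ takes values in $\mathbb R^k$ and vanishes after $t_0$. Before $t_0$,*

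$$z_j^u=\mu u_j\beta_j(u),\qquad\beta_j(u)\triangleq\frac{E_t[H_u^{\alpha-1}(1-Y_j^2)]}{E_t[H_u^\alpha]}\in(0,1].\tag{4.4}$$

*In particular, $|z^u|\le\mu\sqrt k\le\vartheta$.*

**PROOF.** On $[t_0,T]$, take $z^u=0$ and

$$F_u(t)=\frac1{G(t)}\left[e^{\rho(T-t)}+\int_t^Te^{\rho(s-t)}f_u(s)G(s)\,ds\right].$$

The $s_j$ have disjoint supports, $\int s_j=0$ and $\int s_j^2=l/2$. Hence $F_u(t_0)=H_u$.

On $[0,t_0]$, take

$$F_u(t)=e^{\rho(t_0-t)}(E_tH_u^\alpha)^{1/\alpha}.$$

This is the power transformation of Zariphopoulou (2001). Since $H_u^\alpha$ is a smooth function of $w(t_0)$ with bounded derivatives, differentiation under the expectation gives

$$d(E_tH_u^\alpha)=\alpha(E_tH_u^\alpha)\,z^u\cdot dw,$$

with $z^u$ as in (4.4). Itô's rule and (4.3) now give (3.3). $\square$

Call a finite set $\mathcal S\subset[-1,1]^k$ with at least two elements *$D$-separating* if, for every $t<t_0$,

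$$P\left(\gamma|z^u(t)-z^{u'}(t)|\ge D\text{ for all distinct }u,u'\in\mathcal S\right)\ge\tfrac9{10}.$$

**LEMMA 4.2.** (a) *One can choose $\eta$, independently of $k$, so that there is a $D$-separating set with at least $e^{k/8}$ elements and $D\asymp\mu\sqrt k\asymp k^{-3/2}$.*

(b) *For each $k$, one can choose $\eta$ so that, for every $m\ge1$, there is a $D$-separating set with at least $2m$ elements and $D\gtrsim_km^{-1/k}$.*

**PROOF.** Since $H_u\ge1$, we have $|\log H_u-\log H_{u'}|\le\mu\sqrt k\,|u-u'|$. By (4.4), the same bound holds for $|\log\beta_j(u)-\log\beta_j(u')|$, and hence for $|\beta_j(u)-\beta_j(u')|$. Therefore

$$\frac{|z^u-z^{u'}|}\mu\ge\Bigl(\sum_j\beta_j(u)^2(u_j-u_j')^2\Bigr)^{1/2}-k\mu|u-u'|.\tag{4.5}$$

Given $R_0>0$, call $j$ *good* at time $t$ if $|w_j(t)|\le R_0$. For good $j$ and all $u$, we have $\beta_j(u)\ge c_0$, where $c_0>0$ depends only on $(R_0,p,T,\Lambda)$. Choose $\eta$ so that $\eta T^2/16\le c_0/5$. If the good coordinates account for at least half of $|u-u'|^2$, then (4.5) gives

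$$|z^u-z^{u'}|\ge\tfrac12c_0\mu|u-u'|.\tag{4.6}$$

For (a), let $\mathcal S$ be a maximal subset of $\{-1,1\}^k$ whose elements differ pairwise in at least $k/4$ coordinates. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube. Thus $|\mathcal S|\ge e^{k/8}$.

Choose $R_0$ with $P(|w_j(t)|>R_0)\le1/80$ for all $t\le T$. With probability at least $9/10$, at most $k/8$ coordinates fail to be good. On that event (4.6) applies to every pair, and $|u-u'|\ge\sqrt k$.

For (b), replace $1/80$ by $1/(10k)$, so that all coordinates are good with probability at least $9/10$. Let $\mathcal S$ be a regular grid with $\lceil(2m)^{1/k}\rceil$ points on each side. $\square$

### 4.3. How many agents a menu can serve

The next lemma is deterministic. It will be applied at each $(t,\omega)$.

**LEMMA 4.3.** *Let $\xi^u=\theta+\zeta^u$, where the vectors $\zeta^u\in\mathbb R^k$ have norm at most $\vartheta$ and pairwise distances at least $D\in(0,2\vartheta]$. Let the vectors $\nu^u\in\Gamma$ lie in one subspace of dimension at most $m$. Compute $h^u$ from $\xi^u$ and $v^u=\sigma^T\nu^u$. Then the number of indices with $h^u<2^{-11}D^2$ is at most*

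$$m\quad\text{if }\Gamma=\mathbb R^d_+,\qquad\qquad\left(2+\frac{4\max_u|\zeta^u|}D\right)^m\quad\text{if }\Gamma=\mathbb R^d.\tag{4.7}$$

**PROOF.** Suppose first that $\Gamma=\mathbb R^d_+$. The unit vectors $\xi^u/|\xi^u|$ have $(k+1)$st coordinate at least $1/\sqrt2$. On such unit vectors, the map $x\mapsto\vartheta x/x_{k+1}$ is $4\vartheta$-Lipschitz, and it recovers $\xi^u$. With $\varrho=D/(8\vartheta)$, the sets of stocks

$$I_u\triangleq\left\{i:\bigl|a_i-\xi^u/|\xi^u|\bigr|<\varrho\right\}$$

are therefore disjoint.

Suppose $h^u<2^{-11}D^2=\vartheta^2\varrho^2/32$. The second term of (4.2) shows that $\sum_i\nu_i^u>\vartheta/(4\gamma)$. The last term shows that $\sum_{i\notin I_u}\nu_i^u<\vartheta/8$. Thus more than half of the mass of $\nu^u$ lies in $I_u$.

Restricted to such indices, the matrix with entries $\sum_{i\in I_{u'}}\nu_i^u$ is strictly diagonally dominant, hence invertible. The corresponding vectors $\nu^u$ are linearly independent, so there are at most $m$ of them.

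If $\Gamma=\mathbb R^d$, the inequality $h^u<2^{-11}D^2$ implies $|\gamma v^u-\xi^u|<D/4$. These points $\gamma v^u$ lie in a subspace of dimension at most $m$. They are more than $D/2$ apart, and each is within $\max_u|\zeta^u|+D/4$ of $\theta$. Comparison of volumes in that subspace gives the bound. $\square$

**LEMMA 4.4.** *The parameter $\vartheta$ can be fixed so that the following holds. Let $\mathcal S$ be $D$-separating, and suppose that the bound (4.7), with $\zeta^u=\gamma z^u(t)$, is always at most $|\mathcal S|/2$. Then, for sufficiently large $n$, every menu of $m$ funds satisfies $\ell(\varphi)\gtrsim D^2$.*

**PROOF.** For each $u\in\mathcal S$, take an admissible pair using $\varphi$. Put

$$\Delta_u\triangleq F_u(0)^\gamma/p-J_{f_u},\qquad\tau_u\triangleq t_0\wedge\inf\{t:N_u(t)=\tfrac12\}.$$

Recall that $N_u(0)\ge1$. By (3.5),

$$E\int_0^{\tau_u}(h^u+\tilde h^u)\,dt\le2\Delta_u.\tag{4.8}$$

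From (3.4) and $|z^u|\le\vartheta$, it follows that

$$Q_u\triangleq E\int_0^{\tau_u}|\gamma z^u+pv^u|^2dt\lesssim\vartheta^2+\Delta_u.$$

Since $f_u=0$ before $t_0$, equation (3.7) gives

$$(\log2)\,P(\tau_u<t_0)\le E\left|\log\frac{N_u(\tau_u)}{N_u(0)}\right|\le2\Delta_u+\tfrac12Q_u+\sqrt{Q_u}.$$

Fix $\vartheta$ so small that $\Delta_u\le\vartheta^2$ implies $P(\tau_u<t_0)\le1/10$.

Note that $D\le2\vartheta$. If some $\Delta_u$ exceeds $\vartheta^2$, it exceeds $D^2/4$. Otherwise, apply Lemma 4.3. For almost every $t<t_0$, the expected fraction of $u\in\mathcal S$ satisfying

$$t<\tau_u\qquad\text{and}\qquad h^u(t)\ge2^{-11}D^2$$

is at least $\frac9{10}\cdot\frac12-\frac1{10}>\frac13$. Averaging (4.8) over $u$ then gives $\max_u\Delta_u\ge2^{-11}t_0D^2/6$. The pairs were arbitrary, so in either case

$$\max_{u\in\mathcal S}\left(F_u(0)^\gamma/p-V_{f_u}^\varphi\right)\gtrsim D^2,\tag{4.9}$$

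uniformly in $n$.

If $\Gamma=\mathbb R^d$, then $F_u(0)^\gamma/p=V_{f_u}$, and (3.8) finishes the proof.

Under the prohibition, we must account for having enlarged the cone. Let agent $u$ take $q=f_u/F_u$. Let the agent divide the proportion $|\xi^u|/(2\gamma)$ equally among the $n$ stocks attached to the net point nearest $\xi^u/|\xi^u|$. Then $|v''|^2\le|\nu|^2\lesssim1/n$, so (4.2) gives $h\lesssim1/n$. By (3.5) and (3.6),

$$V_{f_u}\ge F_u(0)^\gamma/p-\kappa/n.$$

For large $n$, this inequality, (4.9) and (3.8) give the assertion. $\square$

**LOWER BOUND THEOREM 4.5.** *For $m\ge2$ and $k\ge1$,*

$$L_+(m)\gtrsim(\log m)^{-3},\qquad L_0(m)\gtrsim m^{-3},\qquad L_+(m;k)\gtrsim_km^{-2/k}.$$

*These bounds hold even among markets in which $\sigma$ and $b-r\mathbf1$ are constant, $\sigma\sigma^T\ge I$ and $|\sigma_{ij}|\le1$.*

**PROOF.** For the first bound, use Lemmas 4.2(a) and 4.4 with $k=\lceil8\log(2m)\rceil$.

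In Lemma 4.2(a), $\max_u|\gamma z^u|\lesssim D$, so the second quantity in (4.7) is at most $\kappa^m$. Taking $k=\lceil8\log(2\kappa^m)\rceil$ gives the second bound.

The third follows from Lemmas 4.2(b) and 4.4. $\square$

## 5. Upper bounds for cone constraints

In this section $\Gamma$ is any closed convex cone, and $\Pi$ is again the projection onto $\sigma^T\Gamma$.

### 5.1. Markets with $k$ factors

**THEOREM 5.1.** *In a $k$-factor market, there is a menu of $m$ funds with $\ell(\varphi)\lesssim_km^{-2/k}$. If $\Gamma$ is a linear subspace, there is a menu of $k+1$ funds with zero loss.*

**PROOF.** For $x=(x_0,\dots,x_k)$, put $\mathcal Tx=x_0\theta+\sum_{j=1}^kx_je_j$. By Lemma 3.1, $\xi=\mathcal Tx$ with $x=(1,\gamma z_1,\dots,\gamma z_k)$.

Choose $m$ points $x^1,\dots,x^m$ forming a net of mesh $\lesssim_km^{-1/k}$ in the unit sphere of $\mathbb R^{k+1}$. Use the funds $(\sigma^T)^{-1}\Pi\mathcal Tx^i$. At each time, take $\xi'=|x|\mathcal Tx^i$, with $x^i$ nearest to $x/|x|$. Then $\|\xi-\xi'\|_*\lesssim_km^{-1/k}$. Lemma 3.3 applies because $\Pi$ is positively homogeneous.

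If $\Gamma$ is a subspace, $\Pi$ is linear. The images of $\theta,e_1,\dots,e_k$ under $(\sigma^T)^{-1}\Pi$ then permit $\xi'=\xi$. $\square$

The last assertion is Merton's (1973) separation theorem in the present setting.

### 5.2. Linearization around a reference agent

Fix a profile $\bar f$, with solution $(\bar F,\bar z)$ from Lemma 3.1. Define

$$\lambda\triangleq\Pi(\theta+\gamma\bar z)-\gamma\bar z,\qquad a\triangleq\frac p\gamma\left(r+\frac{|\lambda|^2}{2\gamma}\right).$$

Direct calculation gives $\nabla g(\bar z)=p\lambda/\gamma$ and $g(\bar z)-\bar z\cdot\nabla g(\bar z)=a$.

Under the prohibition, $\tilde\pi=\sigma(\lambda-\theta)$ is nonnegative and orthogonal to the reference agent's optimal portfolio. This is the complementary slackness condition (4.4) of Xu and Shreve (1992a).

Let $Q$ be the probability under which

$$w^Q\triangleq w-\int_0^\cdot(p\lambda/\gamma+\bar z)\,dt$$

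is a Brownian motion. By (B2), we may compute $\|\cdot\|_*$ under either $P$ or $Q$. Put

$$B(t)\triangleq\frac1{\bar F(t)}\exp\left(-\int_0^t\frac{\bar f}{\bar F}\,ds\right)\asymp1.$$

For a scalar process $y$, let $\|y\|_\circ\triangleq\|\,|y|^{1/2}\|_*^2$. Note that $\|a\|_\circ\lesssim1$. If $\|y\|_\circ<\infty$, martingale representation defines $(R^y,U^y)$ by

$$R^y(t)=E^Q\left[\int_t^TBy\,ds\,\Big|\,\mathcal F(t)\right],\qquad-dR^y=By\,dt-U^y\cdot dw^Q.$$

This pair is linear in $y$. The definition and Itô's rule for $(R^y)^2$ give

$$\|R^y\|_\infty+\|U^y\|_*\lesssim\|y\|_\circ.\tag{5.1}$$

Now let $f$ be another profile, with solution $(F,z)$. Define

$$\psi(t)\triangleq\int_t^T(f-\bar f)\,ds,\qquad\mathcal E\triangleq F\left[g(z)-g(\bar z)-\nabla g(\bar z)\cdot(z-\bar z)\right],$$

$$R\triangleq B(F-\bar F-\psi),\qquad U\triangleq B\left[F(z-\bar z)+\psi\bar z\right].\tag{5.2}$$

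By (3.1),

$$-\tfrac p2F|z-\bar z|^2\le\mathcal E\le0.\tag{5.3}$$

Since $dB/B=(g(\bar z)+|\bar z|^2)\,dt-\bar z\cdot dw$, the product rule yields

$$-dR=B(a\psi+\mathcal E)\,dt-U\cdot dw^Q.$$

We have $R(T)=0$, and both $\|U\|_*$ and $\|\mathcal E\|_\circ$ are finite. Hence

$$(R,U)=(R^{a\psi+\mathcal E},U^{a\psi+\mathcal E}).\tag{5.4}$$

For any bounded Borel function $\psi$, whether or not it comes from a profile, define

$$\hat z^\psi\triangleq\bar z+\frac{U^{a\psi}/B-\psi\bar z}{\bar F}.\tag{5.5}$$

By (5.1), $\|\hat z^\psi-\hat z^{\psi'}\|_*\lesssim\|\psi-\psi'\|_\infty$.

**LEMMA 5.2.** *If $\psi$ comes from $f$ as above and $\|\psi\|_\infty\le\delta$, then*

$$\|F-\bar F\|_\infty+\|R\|_\infty+\|U\|_*\lesssim\delta,\qquad\|z-\hat z^\psi\|_*\lesssim\delta^2.$$

**PROOF.** By (5.3) and (5.4), $R\le R^{a\psi}\lesssim\delta$. Thus $F-\bar F\lesssim\delta$. Exchanging the two profiles gives $\|F-\bar F\|_\infty\lesssim\delta$, and so $\|R\|_\infty\lesssim\delta$.

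It follows that $-R^{\mathcal E}=R^{a\psi}-R\lesssim\delta$. Because $\mathcal E$ has one sign, $\|\mathcal E\|_\circ\lesssim\delta$. Now (5.1) gives $\|U\|_*\lesssim\delta$, and (5.2) gives $\|z-\bar z\|_*\lesssim\delta$.

Returning to (5.3), we obtain the better estimate $\|\mathcal E\|_\circ\lesssim\delta^2$. The last assertion follows from

$$z-\hat z^\psi=\frac{U^{\mathcal E}}{BF}+\left(\frac{U^{a\psi}}B-\psi\bar z\right)\left(\frac1F-\frac1{\bar F}\right).\qquad\square$$

### 5.3. A covering of the hedging demands

Let $n\ge1$ and $\delta=T/n$. Classify profiles by the integers

$$\left\lfloor\delta^{-1}\int_{j\delta}^Tf\,ds\right\rfloor,\qquad0\le j\le n.$$

Each of these integers exceeds the next by 0 or 1, and the last is zero. So there are at most $2^n$ classes. Choose one reference profile in each class. Relative to its reference, every profile gives a 1-Lipschitz function $\psi$ with $\|\psi\|_\infty\le2\delta$.

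For $i\ge0$, let $\chi_{ij}$ be the indicators of the $n2^i$ equal subintervals of $[0,T]$. Taking successive differences of the averages of $\psi$ over these partitions gives a uniformly convergent expansion

$$\psi=\sum_{i\ge0}\sum_jc_{ij}\chi_{ij},\qquad|c_{ij}|\le2\delta2^{-i}.\tag{5.6}$$

Truncate the expansion and round its coefficients. We obtain a fixed finite set $\mathcal P$ of finite expansions obeying the same coefficient bounds, such that every $\psi$ under consideration is uniformly within $n^{-2}$ of a member of $\mathcal P$.

The references alone would give a loss of order $n^{-2}$. We gain a further factor $1/n$ by choosing a new covering at each $(t,\omega)$. The gain is of the kind found in entropy estimates for convex hulls [Ball and Pajor (1990)].

We use Sudakov's inequality [Ledoux and Talagrand (1991), Theorem 3.18]. If $x_1,\dots,x_j\in\mathbb R^d$ have pairwise distances at least $\varrho$ and $\mathsf g$ is a standard Gaussian vector, then $\varrho\sqrt{\log j}$ is at most an absolute constant times $E\max_i\mathsf g\cdot x_i$.

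**LEMMA 5.3.** *For each reference profile, there are a process $S\ge0$ with $\|S\|_*\lesssim1$ and at most $e^{\kappa n}$ progressively measurable processes with the following property. At almost every $(t,\omega)$, each vector $\hat z^\psi(t)$, $\psi\in\mathcal P$, is within $\kappa n^{-3/2}S(t)$ of the value of one of these processes.*

**PROOF.** Let $n_i=n2^{-i/2}$ and

$$P_{ij}\triangleq1+n_iR^{|a|\chi_{ij}}.$$

For each $i$, we have $\sum_jR^{|a|\chi_{ij}}=R^{|a|}\lesssim1$. Therefore

$$\prod_{i,j}P_{ij}\le e^{\kappa'n}.\tag{5.7}$$

For $y\ge0$, Itô's rule applied to $\log(1+n_iR^y)$ gives

$$E^Q\left[\int_\tau^T\frac{|U^y|^2}{(1+n_iR^y)^2}\,dt\,\Big|\,\mathcal F(\tau)\right]\le\frac{2\log(1+n_iR^y(\tau))}{n_i^2}\le\frac{2R^y(\tau)}{n_i}.$$

Apply this with $y=a^+\chi_{ij}$ and $y=a^-\chi_{ij}$, and sum over $j$. There are $n2^i$ values of $j$, so the Cauchy–Schwarz inequality yields

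$$\Bigl\|\sum_j\frac{|U^{a\chi_{ij}}|}{P_{ij}}\Bigr\|_*^2\lesssim\frac{n2^i}{n_i}=2^{3i/2}.$$

Summing over the finitely many levels used in $\mathcal P$, put

$$S\triangleq|\bar z|+\sum_i2^{-i}\sum_j\frac{|U^{a\chi_{ij}}|}{P_{ij}}.$$

Then $\|S\|_*\lesssim1+\sum_i2^{-i/4}\lesssim1$.

Fix $(t,\omega)$. Divide the range of each coefficient $c_{ij}$ into $\lfloor P_{ij}\rfloor$ equal intervals. Each has length at most $8\delta2^{-i}/P_{ij}$. By (5.7), this divides $\mathcal P$ into at most $e^{\kappa'n}$ groups.

Fix a member $\psi^0$ of one group. Every member of $\mathcal P$ is bounded by $4\delta$, so (5.5) gives

$$E_{\mathsf g}\max_{\psi\text{ in the group}}\mathsf g\cdot\bigl(\hat z^\psi(t)-\hat z^{\psi^0}(t)\bigr)\lesssim\delta S(t).$$

Choose a maximal subset of these vectors with pairwise distances exceeding $\kappa n^{-3/2}S(t)$. If $\kappa$ is large enough, Sudakov's inequality shows that it has at most $e^n$ elements. By maximality, it covers the group to the required accuracy.

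Thus some tuple of $\lfloor e^{(\kappa'+1)n}\rfloor$ members of $\mathcal P$ gives the desired covering at $(t,\omega)$. There are finitely many such tuples. Selecting the first that works, in a fixed enumeration, produces progressively measurable processes. $\square$

**UPPER BOUND THEOREM 5.4.** *For every market, every closed convex cone $\Gamma$ and every $m\ge2$, there is a menu of $m$ funds with $\ell(\varphi)\lesssim(\log m)^{-3}$.*

**PROOF.** For each reference profile and each process $\hat z$ supplied by Lemma 5.3, include the fund $(\sigma^T)^{-1}\Pi(\theta+\gamma\hat z)$. There are at most $2^ne^{\kappa n}$ funds.

Given $f$, approximate its function $\psi$ within $n^{-2}$ by $\psi'\in\mathcal P$. By Lemma 5.2, $\|z-\hat z^{\psi'}\|_*\lesssim n^{-2}$. At each time, choose the supplied process $\hat z$ nearest to $\hat z^{\psi'}$, and set $\xi'=\theta+\gamma\hat z$. Then $\|\xi-\xi'\|_*\lesssim n^{-3/2}$. Lemma 3.3 gives $\ell(\varphi)\lesssim n^{-3}$.

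Take the largest $n$ with $2^ne^{\kappa n}\le m$. For the finitely many $m$ for which there is no such $n\ge1$, use $\ell\le1$. $\square$

## 6. Upper bounds for linear constraints

It remains to show that the exponential growth disappears when the prohibition is removed, even if some assets cannot be traded at all.

### 6.1. No constraint

**THEOREM 6.1.** *For $m\ge2$, we have $L_0(m)\lesssim m^{-3}$.*

**PROOF.** Use the single reference $\bar f=0$. Since $\Pi$ is the identity, $\mathcal E=0$, $\lambda=\theta$ and $|a|\lesssim1$. Equations (5.2) and (5.4) give

$$z=\bar z+\frac{U^{a\psi}/B-\psi\bar z}F.\tag{6.1}$$

By averaging, write $\psi=\psi_0+\psi_1+\psi_2$. Here $\psi_0$ is a step function on $n$ equal intervals, $\psi_1$ is a step function on $n^2$ equal intervals, and

$$\|\psi_1\|_\infty\le T/n,\qquad\|\psi_2\|_\infty\le T/n^2.$$

The processes $U^{a\psi_0}$ belong to a fixed space of dimension at most $n$. By (5.1), $\|U^{a\psi_2}\|_*\lesssim n^{-2}$.

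Let $\chi_j$ be the indicators of the $n^2$ small intervals, normalized in $L^2(0,T)$. Let $\mathcal A(t)$ be the matrix with columns $U^{a\chi_j}(t)$, and let $|\mathcal A|$ be its Hilbert–Schmidt norm. The Itô isometry and Bessel's inequality give

$$E^Q\left[\int_\tau^T|\mathcal A|^2dt\,\Big|\,\mathcal F(\tau)\right]\le E^Q\left[\sum_j\Bigl(\int_\tau^TBa\chi_j\,dt\Bigr)^2\Big|\,\mathcal F(\tau)\right]\lesssim1.$$

The $(n+1)$st singular value of $\mathcal A(t)$ is at most $n^{-1/2}|\mathcal A(t)|$. Hence $U^{a\psi_1}(t)$ is within $\kappa n^{-3/2}|\mathcal A(t)|$ of the span of the first $n$ left singular vectors. These vectors can be chosen as Borel functions of the matrix.

Apply $(\sigma^T)^{-1}$ to these vectors, to a basis for the processes $U^{a\psi_0}$, and to $\theta$ and $\bar z$. This gives at most $2n+2$ funds. By (6.1), they permit a process $\xi'$ with $\|\xi-\xi'\|_*\lesssim n^{-3/2}$. Apply Lemma 3.3. $\square$

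### 6.2. Incomplete markets

For a subspace constraint, $z$ is in general nonlinear in $\psi$, but it is analytic. Cohen and DeVore (2016) showed that holomorphic maps nearly preserve rates of approximation by linear spaces. Their theorem requires a faster rate than Lipschitz functions have, so we use their idea of Taylor expansion directly.

**THEOREM 6.2.** *For every $s\in(0,2)$, we have $L_{\rm lin}(m)\lesssim_sm^{-s}$.*

**PROOF.** Fix a reference profile. Let $\Pi^\perp=I-\Pi$ and

$$W\triangleq U/B-\psi\bar z=F(z-\bar z).$$

Because $\Pi$ is linear,

$$\mathcal E=-\frac p2\,\frac{\Pi^\perp W\cdot\Pi^\perp W}{\bar F+\psi+R/B}.\tag{6.2}$$

Allow $\psi,R,U$ to be complex, keeping the dot product bilinear. Give the triple the norm $\|\psi\|_\infty+\|R\|_\infty+\|U\|_*$. On a ball whose radius depends only on $(p,T,\Lambda)$, formula (6.2) defines a holomorphic map into the space normed by $\|\cdot\|_\circ$. Its norm is at most a constant times the squared norm of its argument.

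By (5.1) and Cauchy's estimate, there are $\delta_0,\delta_1>0$, depending only on $(p,T,\Lambda)$, with the following property. For $\|\psi\|_\infty<\delta_0$, the right side of (5.4) is a contraction, with constant $\frac12$, of the ball $\|R\|_\infty+\|U\|_*\le\delta_1$.

The fixed point is a uniform limit of holomorphic iterates. It therefore defines a holomorphic map $\psi\mapsto W(\psi)$, with $\|W(\psi)\|_*\lesssim1$ and $W(0)=0$. This map is real for real $\psi$. After decreasing $\delta_0$, Lemma 5.2 shows that $W(\psi)=F(z-\bar z)$ whenever $\psi$ comes from a profile.

Fix $\varrho\in(1,2)$, and choose $i_0\ge1$ such that

$$\sum_{i\ge i_0}(\varrho/2)^i\le\min\left\{\frac12,\frac{\delta_0}{4T}\right\}.\tag{6.3}$$

Use the references of Section 5.3 with $n=2^{i_0}$. Their number is $\lesssim_\varrho1$. By (5.6), $\psi=\sum_{i\ge i_0}\psi_i$, where $\psi_i$ is a step function on $2^i$ equal intervals and $\|\psi_i\|_\infty\le2T2^{-i}$. Thus

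$$W\Bigl(\sum_{i\ge i_0}\zeta^i\psi_i\Bigr)=\sum_{l\ge1}W_l\,\zeta^l$$

is holomorphic and bounded for $|\zeta|<\varrho$. Hence $\|W_l\|_*\lesssim\varrho^{-l}$. Moreover,

$$W_l=\sum_{j\ge1}\ \sum_{i_1+\dots+i_j=l}\frac1{j!}D^jW(0)(\psi_{i_1},\dots,\psi_{i_j}).$$

By multilinearity, each summand belongs to a space of real processes of dimension at most $2^l$ that does not depend on $f$. By (6.3), the number of summands, multiplied by $(\varrho/2)^l$, is at most $\sum_{j\ge1}2^{-j}=1$.

Consequently, $\sum_{l\le l_0}W_l$ belongs to a fixed space of dimension $\lesssim(4/\varrho)^{l_0}$. It differs from $W(\psi)$ by $\lesssim_\varrho\varrho^{-l_0}$ in the norm $\|\cdot\|_*$.

For each reference, take as funds the images under $(\sigma^T)^{-1}\Pi$ of a basis of this space and of $\theta+\gamma\bar z$. Since $\Pi$ is linear, Lemma 3.3 applies with

$$\xi'=\theta+\gamma\bar z+\frac\gamma F\sum_{l\le l_0}W_l.$$

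So $\lesssim_\varrho(4/\varrho)^{l_0}$ funds give a loss $\lesssim_\varrho\varrho^{-2l_0}$. The resulting exponent, $2\log\varrho/\log(4/\varrho)$, tends to 2 as $\varrho\uparrow2$. $\square$

Theorems 4.5, 5.1, 5.4, 6.1 and 6.2 together give the statements of the introduction.

**COROLLARY 6.3.** *Fix $p\in(0,1)$, $T>0$ and $\Lambda>0$. For the agents (1.1) and the markets satisfying (2.1), the worst-case losses with $m\ge2$ funds satisfy*

$$L_+(m)\asymp(\log m)^{-3},\qquad L_0(m)\asymp m^{-3},\qquad L_+(m;k)\asymp_km^{-2/k}\quad(k\ge1),$$

*and*

$$m^{-3}\lesssim L_{\rm lin}(m)\lesssim_sm^{-s},\qquad0<s<2.$$

**REMARK 6.4.** The contrast can be seen within one market. In the $k$-factor market of Lemma 4.2(a), with $n$ large, every menu of at most $\frac12e^{k/8}$ funds has loss $\gtrsim k^{-3}$ under the prohibition. Once the prohibition is lifted, $k+1$ funds give zero loss.

These markets have very many stocks, as they must, since $d$ funds always suffice. The lower bounds apply to any larger population of agents, in particular to all those covered by Corollary 5.6 of Xu and Shreve (1992a). The upper bounds are proved only for (1.1). We have not determined the exact order of $L_{\rm lin}(m)$.

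## REFERENCES

BALL, K. and PAJOR, A. (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces. London Math. Soc. Lecture Note Ser.* **158** 25–32. Cambridge Univ. Press.

BALTER, A. G. and SCHWEIZER, N. (2021). Robust decisions for heterogeneous agents via certainty equivalents. arXiv:2106.13059.

CASS, D. and STIGLITZ, J. E. (1970). The structure of investor preferences and asset returns, and separability in portfolio allocation. *J. Econom. Theory* **2** 122–160.

CHERIDITO, P. and HU, Y. (2011). Optimal consumption and investment in incomplete markets with general constraints. *Stoch. Dyn.* **11** 283–299.

COHEN, A. and DEVORE, R. (2016). Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.* **36** 1–12.

CVITANIĆ, J. and KARATZAS, I. (1992). Convex duality in constrained portfolio optimization. *Ann. Appl. Probab.* **2** 767–818.

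DUDLEY, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** 227–236.

HE, H. and PEARSON, N. D. (1991). Consumption and portfolio policies with incomplete markets and short-sale constraints: The infinite dimensional case. *J. Econom. Theory* **54** 259–304.

HU, Y., IMKELLER, P. and MÜLLER, M. (2005). Utility maximization in incomplete markets. *Ann. Appl. Probab.* **15** 1691–1712.

HU, Y. and TANG, S. (2016). Multi-dimensional backward stochastic differential equations of diagonally quadratic generators. *Stochastic Process. Appl.* **126** 1066–1086.

KAZAMAKI, N. (1994). *Continuous Exponential Martingales and BMO. Lecture Notes in Math.* **1579**. Springer, Berlin.

KHANNA, A. and KULLDORFF, M. (1999). A generalization of the mutual fund theorem. *Finance Stoch.* **3** 167–185.

KOBYLANSKI, M. (2000). Backward stochastic differential equations and partial differential equations with quadratic growth. *Ann. Probab.* **28** 558–602.

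LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

MARKOWITZ, H. (1956). The optimization of a quadratic function subject to linear constraints. *Naval Res. Logist. Quart.* **3** 111–133.

MERTON, R. C. (1971). Optimum consumption and portfolio rules in a continuous-time model. *J. Econom. Theory* **3** 373–413.

MERTON, R. C. (1973). An intertemporal capital asset pricing model. *Econometrica* **41** 867–887.

SCHACHERMAYER, W., SÎRBU, M. and TAFLIN, E. (2009). In which financial markets do mutual fund theorems hold true? *Finance Stoch.* **13** 49–77.

XU, G.-L. and SHREVE, S. E. (1992a). A duality method for optimal consumption and investment under short-selling prohibition. I. General market coefficients. *Ann. Appl. Probab.* **2** 87–112.

XU, G.-L. and SHREVE, S. E. (1992b). A duality method for optimal consumption and investment under short-selling prohibition. II. Constant market coefficients. *Ann. Appl. Probab.* **2** 314–328.

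YEHUDAI, G. and SHAMIR, O. (2019). On the power and limitations of random features for understanding neural networks. *Adv. Neural Inf. Process. Syst.* **32**.

ZARIPHOPOULOU, T. (2001). A solution approach to valuation with unhedgeable risks. *Finance Stoch.* **5** 61–82.
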